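\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\PH}{\mathrm{PH}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\strips}{\textsf{STRIPS}}

\title{In the Worst Case, Case Libraries Only Memorize,\\
Unless $\PH=\PSPACE$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many planning instances a case library of a given size can
solve in the worst case. Assuming $\PH\neq\PSPACE$, there are \strips\ domains
in which a polynomial-time planner that makes no errors, using any
polynomial-size library of $s$ bits, decides plan existence for at most
$s+2\log(s+2)+O(1)$ of the superpolynomially many instances close to the stored
one. If errors are allowed, size, coverage and error obey the same trade-off as
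for a random table. We also find the optimal size of a case that covers all
changes of at most $k$ conditions of the initial state and goal. For fixed
$k\geq 2$ and $n$ conditions,
$\bigl(1+(1-\frac1k)^{k-1}\log\frac32+o(1)\bigr)(2n)^k/k!$ bits always suffice,
and the constant cannot be lowered unless $\PH=\PSPACE$.
\end{abstract}

\section{Introduction}

A case-based planner keeps a record of the problems it has solved and consults
it when a new problem arrives \cite{spal}. The record may contain plans,
derivational traces, abstractions or explanations of failures. The appeal of the
method lies in generalization: one case is expected to serve for many similar
problems, so that a small library has a large competence \cite{smyt-kean}. A
library that solves only the problems it contains is merely a table of answers.

Liberatore \cite{libe-cbp} studied this method without committing to any
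representation of cases, by treating the library as a hint. In his setting, the
problem takes the following form.

\begin{description}
\item[{\sc Instance:}] a planning instance $D$, close to a known instance $D_o$;
\item[{\sc Hint:}] an arbitrary data structure, prepared before $D$ is known;
\item[{\sc Question:}] does $D$ have a plan?
\end{description}

He proved two results about such hints. If $D$ and $D_o$ differ in a constant
number of conditions of the initial state and goal, a hint of polynomial size
makes the problem tractable. If the initial state and goal may change freely, no
such hint exists unless the polynomial hierarchy collapses. He read these results
as a trade-off between efficiency and library size, and asked what becomes of the
positive one for the representations used in practice.

Neither result says whether libraries generalize. The hint in the positive result
is the table of all answers. The negative result only says that a library misses
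some instances. Both are compatible with every domain having a small library that
solves almost all instances near $D_o$.

In this paper we determine the worst-case trade-off. Our main assumption is
$\PH\neq\PSPACE$, which holds if the polynomial hierarchy does not collapse. We
write $n$ for the number of conditions.

The main result (Theorem~\ref{main}) is that, under this assumption, there are
domains in which libraries do not generalize at all. Consider the instances whose
initial state differs from the stored one in at most $n^{1/3}$ conditions. A
polynomial-time planner receives any polynomial-size library, and may choose which
of these instances to answer. If the library has $s$ bits and the planner makes no
errors, it answers at most
\[
s+2\log(s+2)+O(1)
\]
of them. A table of $s$ bits answers $s$. More generally, giving polynomially many
answers with error rate $\alpha\leq 1/2$ costs essentially $1-h(\alpha)$ bits per
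answer, where $h$ is the binary entropy. This is what it would cost if the answers
were independent coin tosses, although they are all determined by a domain that
the planner can read. The bound holds even for planners with an oracle in $\PH$,
and for these the assumption is also necessary. Under an exponential hardness
assumption, the bound extends to planners without oracles that run in time
$2^{\delta n}$, for some $\delta>0$ (Theorem~\ref{time}).

We then return to a fixed number $k$ of changes. If only the initial state
changes, a polynomial-time planner cannot save even one bit of the table in the
worst case, unless $\PH=\PSPACE$ (Theorem~\ref{last-bit}). If the goal changes as
well, the table has about $(3n)^k/k!$ entries and can always be compressed, to
about $\lambda_k(2n)^k/k!$ bits for an explicit $\lambda_k<1.3$. This constant is
optimal unless $\PH=\PSPACE$ (Theorem~\ref{exact}).

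These lower bounds concern plan existence with no bound on plan length. We end by
observing that much smaller cases exist for plans of fixed polynomial length if
$\PH$ is easy on average (Theorem~\ref{short}).

A reduction that writes hard instances into a domain gives only as many
independent answers as the domain has room for. We let the domain compute its
answers instead, using the generator of Nisan and Wigderson \cite{nisa-wigd}.
Buresh-Oppenheim and Santhanam \cite{bure-sant} observed that such generators
produce incompressible strings. To deal with a planner that chooses its own
instances, we use the generated string as the description of a function with
bounded independence, a device used by Trevisan and Vadhan \cite{trev-vadh}
against samplable sources. The planning part of the proof is a simulation of
machines that keeps working when any few conditions are changed, including those
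that the simulation itself uses.

\section{Preliminaries}

We use propositional \strips\ \cite{byla}. An instance is a tuple
$\langle\mathcal P,\mathcal O,I,\mathcal G\rangle$. Its conditions are
$\mathcal P=\{1,\ldots,n\}$, and a state is identified with the set of conditions
true in it. An operator in $\mathcal O$ requires some conditions to be true and
some to be false; when executed, it makes some conditions true and some false. The
initial state is $I$. The goal $\mathcal G$ gives each condition one of three
statuses: required true, required false, or free. A plan is a sequence of
operators leading from $I$ to a state that satisfies the goal.

A \emph{change} alters either the initial value or the goal status of one
condition. We write $B(D_o)$ for the set of instances obtained from $D_o$ by at
most $\lfloor n^{1/3}\rfloor$ changes of the initial state. It has at least
$2^{\lfloor n^{1/3}\rfloor}$ elements. Logarithms are in base two, and
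$h(x)=-x\log x-(1-x)\log(1-x)$.

A \emph{library} is any string $L$ of bits; no limit is placed on the cost of
finding it. A \emph{planner} is a deterministic Turing machine that receives
$(D_o,L,D)$ and either abstains or states whether $D$ has a plan. It may use an
oracle for a fixed problem in $\PH$, such as satisfiability. It is
\emph{polynomial} if it runs in time polynomial in the length of its input. The
instance $D_o$ is not counted in the size of the library.

\begin{definition}
A planner \emph{only memorizes on $D_o$ up to $T$, with constant $\kappa$,} if the
following holds for every library of $s\leq T$ bits. If the planner answers $m>0$
instances of $B(D_o)$, and $e\leq m/2$ of these answers are wrong, then
\begin{equation}\label{bound}
m\left(1-h\Bigl(\frac em\Bigr)-\frac1T\right)\leq s+2\log(s+2)+\kappa.
\end{equation}
\end{definition}

A \emph{$\Sigma_c$-circuit} is a Boolean circuit with additional gates that
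evaluate quantified Boolean formulae with at most $c$ blocks of quantifiers. Its
size is its number of wires. We fix a language $f$ decidable in linear space, and
let $H_c(\ell)$ be the least size of a $\Sigma_c$-circuit deciding $f$ on inputs
of length $\ell$. We always have $H_c(\ell)=O(2^\ell)$. Except in
Theorem~\ref{time}, we take $f$ to be the set of true quantified Boolean formulae;
the lemmas hold for every choice.

We use the following known results.

\begin{description}
\item[Karp--Lipton theorem \cite{karp-lipt}.] If $\PH\neq\PSPACE$, then for true
quantified Boolean formulae no function $H_c$ is bounded by a polynomial.
(Otherwise, one could guess the circuits and check, within $\PH$, that they
respect the recursive definition of truth.)

\item[XOR lemma \cite{gold-nisa-wigd,aror-bara}.] Let $g$ be a Boolean function of
$N$ bits, and let $\epsilon>2(1-\eta)^v$. Suppose a circuit of size $S$ computes
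the exclusive or of $v$ independent copies of $g$ on a fraction $1/2+\epsilon$ of
the inputs. Then a circuit of size polynomial in $S,N,v,1/\epsilon,1/\eta$
computes $g$ on a fraction $1-\eta$ of the inputs. The first circuit is used as a
black box, so this holds for $\Sigma_c$-circuits with the same polynomial.

\item[Approximate counting \cite{stoc}.] The number of inputs accepted by a
$\Sigma_c$-circuit can be approximated within a factor $1+\epsilon$
deterministically, in time polynomial in its size and in $1/\epsilon$, with an
oracle in $\PH$ that depends only on $c$.

\item[Counting $j$-SAT functions \cite{balo-etal}.] For fixed $j\geq2$, the number
of functions of $r$ variables expressible as conjunctions of clauses, each on
exactly $j$ distinct variables, is $2^{(1+o(1))\binom rj}$.
\end{description}

\section{Results}

We start with the generator. The construction is that of Nisan and Wigderson
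\cite{nisa-wigd} and Babai et al.\ \cite{baba-etal}, used against oracle circuits
as by Klivans and van Melkebeek \cite{kliv-melk}. We include the proof because we
need two details: the test sees the seed, and the generator uses little space.

\begin{lemma}\label{generator}
There is a constant $d\geq2$ such that, for all $\ell\geq2$ and
$1\leq u\leq2^\ell$, there is a function $\Gen$ from seeds of at most $\ell^d$
bits, all of the same length, to strings of $u$ bits, with the following
properties.
\begin{enumerate}
\item A single machine, given $\ell$, $j$ and read-only random access to $z$,
computes bit $j$ of $\Gen(z)$ in space $O(\ell)$ and time $2^{O(\ell)}$.
\item Let $E$ be a $\Sigma_c$-circuit of size $S$ that, for each $z$, accepts
$(z,a)$ for at most half of the strings $a\in\{0,1\}^u$. If
$H_c(\ell)>(Su\ell)^d$, then $E$ rejects $(z,\Gen(z))$ for some $z$.
\end{enumerate}
\end{lemma}

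\begin{proof}
Let $\mathbb F$ be the smallest field of characteristic two with at least $\ell+2$
elements. The polynomial
\[
\hat f(x)=\sum_{x'\in\{0,1\}^\ell}f(x')\prod_{i=1}^\ell(1+x_i+x'_i)
\]
has degree at most $\ell$ and agrees with $f$ on $\{0,1\}^\ell$. For
$x\in\mathbb F^\ell$ and $y\in\mathbb F$, let $g(x,y)$ be the inner product modulo
two of the binary representations of $\hat f(x)$ and $y$. Put
$\eta=1/(3(\ell+1)|\mathbb F|)$.

A circuit that computes $g$ on a fraction $1-\eta$ of the inputs gives $\hat f(x)$
for all but a fraction $1/(3(\ell+1))$ of the points $x$. The value of $\hat f$ at
any point is then obtained, with probability at least $2/3$, by interpolation from
$\ell+1$ points of a random line through it. Repeating this and fixing the random
choices gives a circuit for $f$ that is larger by a factor polynomial in $\ell$.

Let $g'$ be the exclusive or of $\lceil(\ell+3)/\eta\rceil$ copies of $g$, and let
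$r=\ell^{O(1)}$ be its number of inputs. By the XOR lemma and $u\leq 2^\ell$, a
$\Sigma_c$-circuit of size $S'$ that computes $g'$ on a fraction $1/2+1/(2u)$ of
the inputs implies $H_c(\ell)\leq(S'u\ell)^{O(1)}$.

Let $q$ be the least prime with $q\geq r$. The seed has one bit for each element
of $\{1,\ldots,r\}\times\mathbb F_q$. For $0\leq j<u$, let $p_j$ be the polynomial
over $\mathbb F_q$ whose coefficients are the binary digits of $j$. Define
\[
\Gen(z)_j=g'\bigl(z_{1,p_j(1)},\ldots,z_{r,p_j(r)}\bigr).
\]
The copies of $g$ can be evaluated one at a time, reading their arguments from $z$
when needed. This proves the first property.

Suppose that $E$ accepts $(z,\Gen(z))$ for all $z$. Take $z$ and $a$ at random,
and replace the bits of $a$ by those of $\Gen(z)$, in order. At some position $j$,
the probability of acceptance grows by at least $1/(2u)$. Run $E$ with the bits
before $j$ replaced, and output $a_j$ if it accepts and $1-a_j$ otherwise. The
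output equals $\Gen(z)_j$ with probability at least $1/2+1/(2u)$.

We can fix $a$, and the seed bits not read by $\Gen(z)_j$, without lowering this
probability. Two of the polynomials agree on at most $\log u$ points. Each earlier
bit of $\Gen(z)$ therefore depends on at most $\log u$ remaining seed bits, and
has a circuit of size $O(u)$. We obtain a circuit of size $O(S+u^2)$ that computes
$g'$ on a fraction $1/2+1/(2u)$ of the inputs. Hence $H_c(\ell)\leq(Su\ell)^d$ for
a suitable $d$.
\end{proof}

We want a domain that runs this generator. The usual simulation of a Turing
machine \cite{byla} is not enough: a change of the initial state could create a
second head, or put the machine in its accepting state. We need a simulation that
survives every small change, and that receives the change as its input.

The machines we simulate may be nondeterministic. They have read-only random access
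to a string $y$, and receive a list $I$ of conditions. They may output a set of
conditions by naming its elements one at a time.

\begin{lemma}\label{simulation}
For every such machine $M$ and constant $d'$ there is a constant $K$ with the
following property. Let $k\geq1$, $n\geq 2$, $n\geq K(w+k^2\log n)$ and
$|y|\leq n^{d'}$. Suppose that $M$ uses space at most $w$ whenever $|I|\leq k$. In
time polynomial in $n$ one can build operators over $n$ conditions, a set $\Gamma$
of $k+1$ conditions, and a set $X=\{1,\ldots,|X|\}$ disjoint from $\Gamma$, such
that:
\begin{enumerate}
\item $\Gamma$ and $X$ do not depend on $y$, and $|X|\geq n-K(w+k^2\log n)$;
\item if $M$ only outputs subsets of $X$, then for every state $I$ with
$|I|\leq k$, the sets $S\cap X$ with $S$ reachable from $I$ and
$\Gamma\subseteq S$ are exactly the outputs of the accepting computations of $M$
on $I$;
\item the operators contain $O(k(k+\log n)(n+|y|))$ occurrences of conditions;
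\item if $M$ is deterministic and $|I|\leq k$, the number of states reachable from
$I$ is at most $n^{O(1)}$ times the running time of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
We partition the conditions into the following groups: one condition for each edge
of the complete graph on $2k+2$ vertices; a private area $W_j$ of $O(k\log n)$
conditions for each vertex $j$; a work area $V$ of $O(w)$ conditions; the set
$\Gamma$; and the remainder $X$. Let $S_j$ be the set of the $2k+1$ edges at
vertex $j$.

For each $j$ there is an operator $\mathit{start}_j$. It requires all of
$S_j\cup W_j$ to be false. It makes all of $S_j$ true, and writes in $W_j$ the
initial configuration of the following program.
\begin{enumerate}
\item[(a)] Scan the conditions outside $S_j\cup W_j$, and list the true ones in
$W_j$.
\item[(b)] With one operator, make $X$ false and overwrite $V$ with an empty work
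tape.
\item[(c)] Run $M$ on the list, with its work tape in $V$. Make each condition
that it outputs true.
\item[(d)] If $M$ accepts, make $\Gamma$ true and erase the control state, with
one operator.
\end{enumerate}

Each $j$ has its own copy of the operators of this program, and all of them
require $S_j$ to be true. There is one condition for each binary tape cell, head
position and control state. The control state, the list and an address register
are kept in $W_j$. An ordinary step acts on one tape, and has one operator for
each transition and head position. A step that reads a condition, reads a bit of
$y$, or outputs a condition has at most two operators for each address; their
preconditions spell out the address in the register. The bits of $y$ are thus
stored in the effects of operators. A copy has $O(n+|y|)$ operators of size
$O(k+\log n)$, and two of size $O(n)$. This gives the first and third claims.

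Let $|I|\leq k$. A true condition disables at most two start operators, so at
least one of them is executable in $I$. No other operator is executable, since
$|S_j|>k$.

Suppose that $\mathit{start}_j$ is executed. No operator makes an edge false, and
$S_j$ meets every $S_i$. Therefore no start operator is ever executable again, and
the edges never change again. For $i\neq j$, at most $k+1<2k+1$ edges of $S_i$ are
true. Only copy $j$ of the program can therefore run.

This copy starts from the correct configuration, because $W_j$ was entirely false.
Phase (a) lists exactly $I$, because $I$ is disjoint from $S_j\cup W_j$ and
nothing else has been modified. Phase (b) removes any trace of $I$ from $V$ and
$X$ before they are used. Finally, $|\Gamma|>k$ and only phase (d) affects
$\Gamma$. Hence $\Gamma$ is true exactly at the end of an accepting computation,
when $X$ holds its output and no operator is executable. This proves the second
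claim. The fourth follows because, if $M$ is deterministic, the only choice is
that of the start operator.
\end{proof}

It would not be enough to use the bits of $\Gen(z)$ as the answers. The generator
only withstands tests that read a limited number of its bits, while the planner
may pick its instances anywhere in $B(D_o)$. We use these bits as the coefficients
of a polynomial. All the answers then have a description that a test can read in
full.

\begin{lemma}\label{core}
There is an integer $C$, depending only on $f$, such that every planner $A$ has a
constant $c$ with the following property. Let $\ell\geq2$, $C\ell\leq n\leq T$ and
$H_c(\ell)>T^c$. Then there is an instance $D_o$ with $n$ conditions on which $A$,
made to abstain after $T$ steps, only memorizes up to $T$ with constant $3$. Every
instance of $B(D_o)$ has size at most $n^C$ and at most $2^{C\ell}n^C$ reachable
states. This holds even if $A$ receives $T$ as an additional input.
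\end{lemma}

\begin{proof}
Let $k=\lfloor n^{1/3}\rfloor$ and $b=k\lceil\log(n+1)\rceil$, and put
\[
\rho(s)=s+2\lceil\log(s+2)\rceil+1,\qquad t=2\rho(T)T^2,\qquad u=tb.
\]
We have $u=O(T^4)$ and $T^c<H_c(\ell)=O(2^\ell)$. If $c\geq5$ and $C$ is large,
then $u\leq2^\ell$ and $u\leq T^5$.

We identify each set $I$ of at most $k$ conditions with a distinct element of the
field with $2^b$ elements. A string $a$ of $u$ bits is a sequence
$a_0,\ldots,a_{t-1}$ of field elements. Let $\varphi_a(I)$ be the first bit of
$\sum_i a_iI^i$. For a uniformly random $a$, the values of $\varphi_a$ on any $t$
or fewer distinct sets are independent uniform bits, by interpolation.

Let $y$ consist of $n,\ell,t$, an irreducible polynomial defining the field, and a
seed $z$. Let $M$ accept $I$ if and only if $\varphi_{\Gen(z)}(I)=1$. Using
Horner's rule and generating one coefficient at a time, $M$ runs deterministically
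in space $O(\ell+b)$ and time $2^{O(\ell)}n^{O(1)}$. For large $C$,
Lemma~\ref{simulation} applies. Let $D_z$ be the instance with the resulting
operators, an empty initial state, and the goal of making $\Gamma$ true. It is
computable from $z$ in polynomial time and meets the bounds on size and reachable
states. The instance of $B(D_z)$ with initial state $I$ has a plan if and only if
$\varphi_{\Gen(z)}(I)=1$.

We now define a test on pairs $(z,a)$. For a library $L$ of $s\leq T$ bits, let
$m$ be the number of instances of $B(D_z)$ that $A$ answers within $T$ steps, and
let $e$ be the number of these answers that disagree with $\varphi_a$. The test
accepts if, for some such $L$, one of the following holds:
\begin{enumerate}
\item[(i)] $0<m\leq t$, $e\leq m/2$, and $m(1-h(e/m))>\rho(s)$;
\item[(ii)] $m>t$, and an estimate of $1-2e/m$ with additive error at most
$1/(2T)$ exceeds $3/(2T)$.
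\end{enumerate}

The test does not solve any planning instance; it only runs $A$ and evaluates
$\varphi_a$. With an oracle in $\PH$, it can list the answered instances up to the
first $t+1$ by prefix search. If $m\leq t$, this gives $m$ and $e$ exactly, and
the last condition of (i) is the integer inequality
$2^me^e(m-e)^{m-e}>2^{\rho(s)}m^m$. The estimate in (ii) is obtained by
approximate counting. The test is therefore a problem in $\PH$ when the parameters
are part of its input and $T$ is written in unary. It has a $\Sigma_{c'}$-circuit
of size $T^{c'}$, where $c'$ depends only on $A$ and $f$.

Fix $z$ and $L$, and choose $a$ at random. The answered instances and the answers
do not depend on $a$. Write $\rho=\rho(s)$. If $m\leq t$, then $e$ is binomially
distributed. Let $e_0$ be the largest value of $e$ that satisfies (i), if there is
one. The probability of (i) is at most
\[
2^{-m}\sum_{i\leq e_0}\binom mi\leq2^{-m(1-h(e_0/m))}<2^{-\rho}.
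\]
If $m>t$, then $m-2e$ is a sum of $m$ uniform signs, any $t$ of which are
independent. Since $2\rho\leq t$, its moment of order $2\rho$ is the same as for
independent signs, and is at most
$1\cdot3\cdots(2\rho-1)\,m^\rho\leq(\rho m)^\rho$. Condition (ii) implies
$m-2e>m/T$. By Markov's inequality, its probability is at most
\[
\frac{(\rho m)^\rho}{(m/T)^{2\rho}}
=\left(\frac{\rho T^2}m\right)^{\rho}\leq2^{-\rho}.
\]
Summing over all libraries, the test accepts with probability at most
\[
\sum_{s\geq0}2^{s-\rho(s)}\leq\sum_{s\geq0}\frac1{2(s+2)^2}<\frac12.
\]

Take $c\geq d(c'+6)$. By Lemma~\ref{generator}, the test rejects $(z,\Gen(z))$ for
some $z$. Let $D_o=D_z$. For $a=\Gen(z)$, the number $e$ counts the actual errors
of $A$. If $m\leq t$, the failure of (i) gives (\ref{bound}) with $\kappa=3$. If
$m>t$ and $e\leq m/2$, the failure of (ii) gives $0\leq1-2e/m\leq2/T$. Since
$1-h(x)\leq(1-2x)^2$, we get $1-h(e/m)\leq4/T^2\leq1/T$. The left side of
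(\ref{bound}) is then at most zero.
\end{proof}

In this lemma, the domain depends on the planner. The main theorem gives one
sequence of domains for all planners and all polynomial bounds on the library.

\begin{theorem}\label{main}
Assume $\PH\neq\PSPACE$. There are instances $D_1,D_2,\ldots$, with
$n_1<n_2<\cdots$ conditions and size polynomial in $n_i$, such that every
polynomial planner has a constant $\kappa$ with the following property. For every
polynomial $p$ and all large $i$, the planner only memorizes on $D_i$ up to
$p(n_i)$, with constant $\kappa$.

Conversely, if $\PH=\PSPACE$ then no such sequence exists.
\end{theorem}

\begin{proof}
There are countably many polynomial planners $A_1,A_2,\ldots$. Let $A^{(i)}$ be
the planner that, on a library $1^j0L$ with $1\leq j\leq i$, runs $A_j$ with
library $L$, and otherwise abstains. It is a polynomial planner. Choose a
polynomial $T(n)\geq n^i+i+1$ that bounds its running time on instances of size at
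most $n^C$ and libraries of at most $n^i+i+1$ bits. Let $c$ be its constant in
Lemma~\ref{core}. By the Karp--Lipton theorem, $H_c(\ell)>T(C\ell)^c$ for
arbitrarily large $\ell$. Choose such an $\ell\geq2$ with $n_i=C\ell>n_{i-1}$, and
let $D_i$ be the instance given by the lemma.

Fix $j$ and $p$. For large $i$ we have $i\geq j$ and $p(n_i)\leq n_i^i$. If $L$
has $s\leq p(n_i)$ bits, then $A^{(i)}$ with library $1^j0L$ gives the answers of
$A_j$ with library $L$, within its time limit. Applying (\ref{bound}) to this
library of $s+j+1$ bits proves the claim with $\kappa=j+4+2\log(j+3)$.

If $\PH=\PSPACE$, plan existence is in $\PH$, and a planner can answer every
instance correctly with an empty library.
\end{proof}

The bound is tight. In every domain, a table of $m$ bits answers the first $m$
instances of $B(D_o)$. For constants $\alpha<1/2$ and $\epsilon>0$, one can divide
this table into blocks of constant length and replace each by the nearest word of
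a covering code, as in \cite[Theorem~6]{beig-etal}. This gives $m$ answers with at
most $\alpha m$ errors from $m(1-h(\alpha)+\epsilon)+O(1)$ bits. At the other end,
the theorem says that a planner that answers superpolynomially many instances of
$B(D_i)$ from a polynomial-size library is right on at most a fraction $1/2+o(1)$
of them.

Two special cases deserve a separate statement. Call a planner \emph{sound} if it
never gives a wrong answer, whatever the library contains. A planner that uses
derivational traces or abstract plans only to guide a correct search is of this
kind.

\begin{corollary}\label{no-errors}
Assume $\PH\neq\PSPACE$. Let $D_i$ be as in Theorem~\ref{main}, let $A$ be a
polynomial planner and $p\geq1$ a polynomial. For all large $i$:
\begin{enumerate}
\item if $A$ makes no errors on $B(D_i)$ with a library of $s\leq p(n_i)$ bits, it
answers at most $s+2\log(s+2)+O(1)$ instances of $B(D_i)$;
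\item if $A$ is sound, there are only $O(1)$ instances of $B(D_i)$ for which some
library of at most $p(n_i)$ bits makes it answer.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply the theorem with the polynomial $np(n)$ and $e=0$. The right side of
(\ref{bound}) is $O(p(n_i))$. Hence $m=O(p(n_i))$, and the term $m/(n_ip(n_i))$
tends to zero. This proves the first claim.

For the second, consider the planner that ignores its library and asks its oracle
whether some library of at most $p(n)$ bits makes $A$ answer yes, and whether some
makes it answer no. It answers accordingly, and abstains if neither holds. This
planner is polynomial and makes no errors. The first claim applies to it with
$s=0$.
\end{proof}

The first claim holds whatever the distribution of future problems. Even if this
distribution is known when the library is built, the planner succeeds no more
often than it would by knowing the answers to about $s$ of the most frequent
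problems. The second claim shows that, under our assumption, the positive result
of \cite{libe-cbp} does not extend to any representation of cases that is used
only as guidance.

Unsolvable instances are not the source of the difficulty. In the proof of
Lemma~\ref{core}, make two copies of each start operator, which record a bit $0$
or $1$ in the control state, and let $M$ accept when this bit equals
$\varphi_{\Gen(z)}(I)$. Every instance of $B(D_z)$ then has a plan, and the first
operator of any plan reveals $\varphi_{\Gen(z)}(I)$. The rest of the proof is
unchanged. Theorem~\ref{main} therefore also holds for planners that are asked to
name the first operator of a plan, in domains where a plan always exists.

We next ask whether a longer running time lets the planner make better use of its
library. Under a stronger assumption, of a kind that is common in derandomization,
it does not until the time is polynomially related to that of exhaustive search.

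\begin{theorem}\label{time}
Assume that some language $f$ in linear space satisfies
$H_c(\ell)=2^{\Omega(\ell)}$ for every $c$. There is $\delta>0$ such that, for
every integer function $\tau$ with $n^{1/\delta}\leq\tau(n)\leq2^{\delta n}$ for
large $n$, there are instances $D_n$ with $n$ conditions and polynomial size, for
all large $n$, with these properties:
\begin{enumerate}
\item every instance of $B(D_n)$ has at most $\tau(n)^{1/\delta}$ reachable
states;
\item every planner without an oracle, made to abstain after $\tau(n)$ steps, only
memorizes on $D_n$ up to $\tau(n)$ for all large $n$, with a constant that depends
only on the planner.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U$ be the planner that, given $T$ and a library $1^j0L$, simulates the $j$-th
planner without oracle on library $L$ for $\lfloor T^{1/3}\rfloor$ steps. Let $c$
be its constant in Lemma~\ref{core}, and let $\epsilon>0$ be such that
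$H_c(\ell)\geq2^{\epsilon\ell}$ for large $\ell$. Put $T=\tau(n)^3$ and
$\ell=\lceil(c/\epsilon)\log T\rceil+1$, so that $H_c(\ell)>T^c$.

If $\delta$ is small enough, then for large $n$ we have $C\ell\leq n$,
$n^C\leq\tau(n)$ and $2^{C\ell}n^C\leq\tau(n)^{1/\delta}$. Let $D_n$ be the
instance given by the lemma. For fixed $j$ and $|L|\leq\tau(n)$, the simulation
takes $O(\tau(n)^2)$ steps, which is less than $T$ for large $n$. The prefix
$1^j0$ is absorbed in the constant as in Theorem~\ref{main}.
\end{proof}

In particular, $\tau$ may be a polynomial. Planning from scratch is then
polynomial in these domains, and so is the length of plans. Libraries still cannot
lower the running time to $\tau$, except by memorizing.

We now turn to a fixed number of changes, and require all answers to be given and
correct. A planner \emph{works with size $s(n)$} for a class of modifications if,
for all large $n$, every $D_o$ with $n$ conditions has a library of exactly $s(n)$
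bits with which the planner correctly answers all modifications of $D_o$ in the
class.

\begin{theorem}\label{last-bit}
Fix $k\geq1$, and consider at most $k$ changes of the initial state. Some
polynomial planner, possibly with an oracle in $\PH$, works with a size
$s(n)<\sum_{i\leq k}\binom ni$ if and only if $\PH=\PSPACE$. The lower bound holds
even for instances with $O(n\log n)$ occurrences of conditions.
\end{theorem}

\begin{proof}
If $\PH=\PSPACE$, no library is needed. Conversely, let $A$ work with such a size.
For large $\ell$, put $n=\ell^d$ and $u=\sum_{i\leq k}\binom ni\leq2^\ell$. Index
the bits of strings of length $u$ by the sets $I$ of at most $k$ conditions; the
position of $I$ can be found by enumeration in space $O(\log n)$. Let $M$ accept
$I$ if and only if $\Gen(z)_I=1$. Lemma~\ref{simulation} applies with
$w=O(\ell)=o(n)$ and $|y|=O(n)$. With an empty initial state and the goal
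$\Gamma$, it gives an instance $D_z$ of the stated size whose table of answers is
$\Gen(z)$.

Let the test accept $(z,a)$ if, with $D_z$ and some library of $s(n)$ bits, the
answers of $A$ form the table $a$. For each $z$, at most $2^{s(n)}\leq2^{u-1}$
strings $a$ are accepted. The test accepts $(z,\Gen(z))$ for all $z$, and it has
$\Sigma_c$-circuits of size polynomial in $\ell$ for some fixed $c$. By
Lemma~\ref{generator}, $H_c$ is bounded by a polynomial. Therefore $\PH=\PSPACE$.
\end{proof}

One may expect the same when the goal can change. Each condition can then be
changed in three ways, so that the table has $(1+o(1))(3n)^k/k!$ entries. These
entries, however, are not independent, because one reachable state satisfies many
goals. The following lemma shows that the redundancy can be removed in a way that
a polynomial planner can undo. A \emph{$j$-goal} is an assignment of values to $j$
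distinct conditions.

\begin{lemma}\label{goals}
Fix $j\geq2$. For every set $Z$ of at most $n$ conditions and every
$R\subseteq\{0,1\}^Z$, there is a string of $\binom{|Z|}j+o(n^j)$ bits from which
one can decide, in time polynomial in $n$ and without oracles, which $j$-goals on
$Z$ are satisfied by some element of $R$. Its length depends only on $n$ and
$|Z|$, and the error term is uniform in $|Z|$.
\end{lemma}

\begin{proof}
Let $r=\lfloor\log\log n\rfloor$, and let $q$ be the least prime with
$rq\geq\max(|Z|,\sqrt n)$. By the prime number theorem $rq=|Z|+o(n)$, and
$q\geq r$ for large $n$. Add conditions that are always false, so that $Z$ becomes
the array $\{1,\ldots,r\}\times\mathbb F_q$. There are $O((rq)^j/r)=o(n^j)$ goals
that involve two conditions with the same first coordinate. We store their answers
directly.

A \emph{block} is a set $\{(i,p(i)):1\leq i\leq r\}$, where $p$ is a polynomial
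over $\mathbb F_q$ of degree less than $j$. There are $q^j$ blocks. By
interpolation, the conditions of each remaining goal lie in exactly one block. The
\emph{table} of a block is the set of $j$-goals on it that are satisfied by some
element of $R$.

Given a table, take the conjunction of the negations of the $j$-goals that are not
in it. A $j$-goal is in the table if and only if some model of this formula
satisfies it. Indeed, the restrictions of the elements of $R$ are models, while a
goal outside the table is excluded by a clause. Distinct tables therefore give
distinct $j$-SAT functions, and there are at most $2^{(1+o(1))\binom rj}$ possible
tables.

All possible tables can be listed in polynomial time, by trying the
$2^{2^r}\leq n$ subsets of $\{0,1\}^r$. For each block we store the position of
its table in this list. This takes at most
$q^j(1+o(1))r^j/j!=\binom{|Z|}j+o(n^j)$ bits.
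\end{proof}

The lemma fails for $j=1$, where each condition has three possibilities: it may be
always true, always false, or take both values. This exception is the source of
the constant in the next theorem. Let
\[
\lambda_k=1+\Bigl(1-\frac1k\Bigr)^{k-1}\log\frac32\quad\text{for }k\geq2,
\qquad\lambda_1=1+\frac12\log\frac32.
\]

\begin{theorem}\label{exact}
Fix $k\geq1$, and consider at most $k$ changes of the initial state and goal.
\begin{enumerate}
\item A polynomial planner without oracles works with size
$(\lambda_k+o(1))(2n)^k/k!$.
\item If $\PH\neq\PSPACE$ and $\epsilon>0$, no polynomial planner works with a size
$s(n)\leq(\lambda_k-\epsilon)(2n)^k/k!$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both bounds come from the quantity
\[
N(n,g)=\sum_{j=0}^k\binom{n+g}{k-j}\binom{n-g}j
+(n-g)\binom{n+g}{k-1}\log\frac32,\qquad 0\leq g\leq n.
\]
By Vandermonde's identity, the sum equals $\binom{2n}k$. For $g=\gamma n$, the
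coefficient of $\log\frac32$ is
$(1-\gamma)(1+\gamma)^{k-1}n^k/(k-1)!+O(n^{k-1})$. The leading term is largest at
$\gamma_k=\max(0,1-2/k)$. Substituting this value gives
\[
\max_g N(n,g)=(\lambda_k+o(1))(2n)^k/k!.
\]

\emph{Upper bound.} Suppose that the goal of $D_o$ constrains $g$ conditions, and
let $Z$ be the set of the other $n-g$. If some changes free constrained
conditions, the planner tries the at most $2^k$ ways of requiring values for them.
This does not increase the number of changes, so we may disregard changes of this
kind.

Every other change either constrains a condition of $Z$, or is one of $n+g$
\emph{flips}, which negate an initial value or a required value. For each
$j\leq k$ and each set of $k-j$ flips, consider the instance obtained by these
flips. Let $R$ be the set of restrictions to $Z$ of its reachable goal states. We
have to store which goals on at most $j$ conditions of $Z$ are satisfied by some
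element of $R$.

For $j=0$ this takes one bit. For $j\geq1$, the goals on fewer than $j$ conditions
are stored directly in $O(n^{j-1})$ bits; they tell in particular whether $R$ is
empty. For $j=1$ and nonempty $R$, each condition of $Z$ has three possibilities,
and we store a number in base three in $\lceil|Z|\log3\rceil$ bits. For $j\geq2$
we use Lemma~\ref{goals}. The total is $N(n,g)+o(n^k)$, uniformly in $g$. We pad
all libraries to the same length.

\emph{Lower bound.} Let $n=\ell^d$. We apply Lemma~\ref{simulation} with
$w=O(\ell)$, so that $|X|=n-o(n)$. Split $X$ into two intervals $Y$ and $Z$ with
$|Y|=\lfloor\gamma_k|X|\rfloor$. The stored instance has an empty initial state,
and its goal requires $\Gamma$ to be true and $Y$ to be false.

Consider the pairs $(I,F)$ with $I\subseteq\mathcal P$, $F\subseteq Y$ and
$j=k-|I|-|F|\geq0$. A \emph{pattern} specifies, for each such pair:
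\begin{itemize}
\item if $j\neq1$, a bit for each $J\subseteq Z$ with $|J|=j$;
\item if $j=1$, one of the labels \emph{true}, \emph{false}, \emph{both} for each
$x\in Z$.
\end{itemize}
We map strings of $u$ bits injectively to patterns. Each bit of the pattern is
copied from the string. The labels are divided into groups of
$v=\lceil\log n\rceil$, and each group is the expansion in base three of
$\lfloor v\log3\rfloor$ further bits. The labels left over are \emph{false}.
Counting bits and labels gives
\[
u=N(n,\lfloor\gamma_kn\rfloor)+o(n^k)=(\lambda_k+o(1))(2n)^k/k!.
\]
Each entry of the pattern is computable from the string in space $O(\log n)$.

The machine $M$ reads $z$ and the parameters from $y$, and uses the pattern of
$\Gen(z)$. On input $I$, it guesses $F$ with $j\geq0$. If $j\neq1$, it guesses
$J$, outputs $F\cup J$, and accepts if the bit of $(I,F,J)$ is one. If $j=1$, it
outputs $F$, all conditions labeled \emph{true}, and any subset of those labeled
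\emph{both}, and accepts. It uses space $O(\ell)$. Let $D_z$ be the resulting
instance.

The pattern can be read from the answers to the modifications of $D_z$. Change the
initial state to $I$, and require the conditions of $F$ to be true. The goal fixes
all of $Y$, so only the computations that guess this $F$ can satisfy it. There are
$j$ changes left.

If $j\neq1$, use them to require $J$ to be true. Each relevant output contains
exactly $j$ elements of $Z$, so a plan exists if and only if the bit of $(I,F,J)$
is one. If $j=1$, the two instances that require $x$ to be true and $x$ to be
false reveal the label of $x$.

Suppose that $A$ works with the stated size, so that $s(n)<u$ for large $\ell$.
Let the test accept $(z,a)$ if, with $D_z$ and some library of $s(n)$ bits, the
pattern read from the answers of $A$ is the pattern of $a$. By injectivity, it
accepts at most half of the strings $a$ for each $z$. It always accepts
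$(z,\Gen(z))$, and it has $\Sigma_c$-circuits of polynomial size for some fixed
$c$. As in Theorem~\ref{last-bit}, it follows that $\PH=\PSPACE$.
\end{proof}

The plans in our hard domains are long. We finally consider plans whose length is
bounded by a polynomial fixed in advance. We say that $\PH$ is \emph{easy on
average} if $\mathrm{DistPH}\subseteq\mathrm{AvgP}$, that is, if every problem in
$\PH$ has an errorless average-polynomial-time algorithm under every
polynomial-time samplable distribution.

Hirahara's language compression theorem \cite{hira} gives the following under this
hypothesis. Let $Q_N$ be sets of strings of length polynomial in $N$, such that
$\{(x,1^N):x\in Q_N\}$ is in $\PH$. Then there is a polynomial $q$ such that each
$x\in Q_N$ is printed in $q(N)$ steps, without oracles, by a program of
$\log|Q_N|+O(\log N)$ bits. The next theorem is a direct application.

\begin{theorem}\label{short}
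Assume that $\PH$ is easy on average, and fix $k$ and a polynomial $p$. There is a
polynomial-time algorithm without oracles such that every $D_o$ of $N$ bits has a
library of $N+O(\log N)$ bits with the following property. For every instance
within $k$ changes of $D_o$, the algorithm finds a plan of length at most $p(N)$,
or correctly reports that there is none.
\end{theorem}

\begin{proof}
For each $D_o$ of $N$ bits, form the string that consists of $D_o$ and, for each
instance within $k$ changes, its lexicographically first plan of length at most
$p(N)$, or a mark if there is none. Let $Q_N$ be the set of these strings. They
have polynomial length, they can be recognized in polynomial time with an oracle
in NP, and $|Q_N|\leq2^N$. The library is the short program for the string of
$D_o$. The algorithm runs it and looks up the new instance.
\end{proof}

The hard instances of Theorem~\ref{last-bit} have $O(n\log^2n)$ bits, and need
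libraries of $\Omega(n^k)$ bits. For $k\geq2$, the same lower bound for plans of
fixed polynomial length would therefore imply that $\PH$ is hard on average. We do
not know how to derive this from $\PH\neq\PSPACE$.

\section{Conclusions}

If $\PH\neq\PSPACE$, the worst-case value of a bit of a case library to a
polynomial planner is one correct answer. No representation of cases, retrieval
method or adaptation procedure can guarantee substantially more, even on instances
close to the stored one. A method that does generalize across initial states must
therefore rely on some property of the domains it is applied to. Generalization
across goals is always possible to a limited extent, and Theorem~\ref{exact}
measures it for a fixed number of changes.

These are worst-case results. The hard domains are built for the purpose, they
depend on a seed that is only shown to exist, and under $\PH\neq\PSPACE$ they are
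obtained for infinitely many sizes. They do not conflict with the success of
case-based planners on particular domains.

Earlier analyses of plan reuse ask whether a problem is tractable. Nebel and
Koehler \cite{nebe-koeh} do so when the new plan must stay close to the old one,
and de Haan, Roub\'\i\v ckov\'a and Szeider \cite{haan-etal} when the added steps
are restricted by parameters. The model of arbitrary hints is Liberatore's
\cite{libe-cbp,libe-mod}, and rests on the theory of compilability
\cite{cado-etal}, which separates polynomial from superpolynomial size.
Parameterized compilability \cite{chen,bova-etal} asks in addition whether the
exponent must grow with a parameter. Our bounds give the exponent and the leading
constant, and Theorem~\ref{main} also covers libraries that are incomplete or
sometimes wrong.

The closest work in complexity theory concerns help bits. Amir, Beigel and Gasarch
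\cite{amir-etal} show that saving one bit on polynomially many instances places a
problem in NP/poly. Beigi, Etesami and Gohari \cite{beig-etal} obtain the rate
$1-h(\alpha)$ for logarithmically many instances. In both cases the instances are
listed in the input. The solver cannot choose them, and the lower bound on the
help is no larger than the input. In our setting the planner chooses among
superpolynomially many instances, and the library may be far larger than the
domain. The counting step in Theorem~\ref{last-bit} is the argument of
Buresh-Oppenheim and Santhanam \cite{bure-sant}, and the idea of derandomizing a
construction whose success can be tested in $\PH$ is due to Klivans and van
Melkebeek \cite{kliv-melk}.

Two questions remain. The first is whether, for planners without oracles,
Theorem~\ref{main} follows from the weaker assumption
$\PSPACE\not\subseteq\mathrm{P/poly}$. The second is whether a standard
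average-case assumption forces memorization for plans of fixed polynomial length.

\end{document}
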